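# Central limit theorems for empirical product densities: sharp conditions with and without Brillinger mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Heinrich and Klein proved asymptotic normality of the kernel estimator of the second-order product density under two hypotheses of infinite order: Brillinger mixing, and local regularity of all reduced cumulant measures. We show that a hypothesis of either type suffices on its own, and we determine exactly for which bandwidths. Let $W_n\subset\mathbb R^d$ be growing convex windows, let $b_n\to0$ and $N_n=b_n^d|W_n|\to\infty$, and assume that the covariances have their usual limits, which is a condition on moments up to order four. If the $k$th reduced cumulant measure grows on convex sets $E$ at most like $|E|^{\theta k}$ ($\theta=0$ is Brillinger mixing), the central limit theorem holds whenever $\liminf\log N_n/\log|W_n|>4\theta$. If instead all product densities are bounded and have mixed smoothness $s$ in the lags, it holds without any further dependence assumption whenever $N_nb_n^{2s}\to0$. For any windows and any kernel, each bandwidth condition is necessary for the theorem to hold throughout the corresponding class of processes. The sufficiency statements extend to the pair correlation function and to higher orders.

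**Keywords** Kernel estimators · product densities · pair correlation function · Brillinger mixing · mixed smoothness · method of moments

**Mathematics Subject Classification** 60G55 · 60F05 · 62M30 · 62G20

## 1 Introduction

Kernel estimators of product densities, introduced by Krickeberg [17], are a basic tool for describing interaction in spatial point patterns. Their asymptotic normality was studied by Jolivet [16] and was proved for Poisson cluster processes by Heinrich [10]. Heinrich and Klein [11, Theorem 3.3] obtained a multivariate central limit theorem (CLT) under three assumptions: a condition on the cumulant densities of orders three and four, Brillinger mixing, and the bounds

$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-d}\,|\gamma^{(k)}_{\rm red}|\big(b(u,\varepsilon)\times\mathbb R^{d(k-2)}\big)<\infty\qquad\text{for all }k\ge3\tag{$\gamma$}$$

at each lag $u$ considered. Their Remark 3.4 needs only finitely many of these bounds, at the price of a bandwidth restriction.

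Later work treats the empirical pair correlation function of determinantal processes through Brillinger mixing [2], and series estimators under strong mixing [13]. General CLTs for local statistics assume fast decay of correlations of all orders or quantitative mixing [4, 5, 9], or non-percolation conditions for Gibbs models [12]. Björklund [3] replaces quantitative assumptions by completely positive entropy, for Fourier transforms at almost every frequency.

We ask which hypotheses of infinite order the kernel estimator actually needs. Suppose its covariances have the usual limits (Condition **V** below, which involves four moments), and put $N_n=b_n^d|W_n|$. We prove the following.

1. Condition $(\gamma)$ can be deleted from the theorem of Heinrich and Klein if and only if $\liminf\log N_n/\log|W_n|>0$. Brillinger mixing can also be relaxed to polynomial growth of the cumulant measures with exponent $\theta$, and the exact threshold is then $4\theta$.
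2. Mixing of higher order can be dropped altogether if all product densities are bounded and have mixed smoothness $s$ in the lags. The exact bandwidth condition for this class is $N_nb_n^{2s}\to0$. For $s=1$ this is the undersmoothing condition already imposed in [11, Corollary 3.5] to remove the bias. The smoothness assumption holds, for example, for hard spheres at every activity, at all lags other than the hard-core distance.
3. Along a subsequence on which both bandwidth conditions fail, the two hypotheses together do not give a CLT.

We do not know of an earlier CLT for these estimators for general point processes with no dependence assumption beyond order four, or of earlier necessity results of this kind.

Sufficiency in the first statement rests on Janson's form [14] of Marcinkiewicz's theorem, a familiar tool for point processes (see [4, 5]). For the second we subtract from the kernel a much wider one. The difference is an average of finite differences, as in Jackson's approximation theorem. Smoothness then removes from the moments of the resulting statistic every term that contains an isolated pair of points. This is related in spirit to CLTs for conditionally centred fields [8, 15] and to the decomposition of kernel estimators for linear processes in [21], but no conditional structure is used here. Our counterexample is a modification of a Poisson cluster process that cannot be seen in its low-order moments. For sequences, a counterexample to the CLT with prescribed low-order independence was given by Bradley and Pruss [6]; our construction is different.

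We now fix notation. Throughout, $\Psi$ is a simple stationary point process (PP) on $\mathbb R^d$ with intensity $\lambda>0$ and local moments of all orders. Its factorial moment and factorial cumulant measures are $\alpha^{(k)}$ and $\gamma^{(k)}$. Their translation-invariant Lebesgue densities, when they exist, are $p_k$ and $c_k$, so that

$$p_k(y_1,\dots,y_k)=\sum_{\pi}\prod_{J\in\pi}c_{\#J}(y_J),$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$. For $v=(v^1,\dots,v^{k-1})\in\mathbb R^{d(k-1)}$ write $[x,v]=(x,x+v^1,\dots,x+v^{k-1})$. The reduced cumulant measure is defined by $\int f\,d\gamma^{(k)}=\lambda\iint f([x,v])\,\gamma^{(k)}_{\rm red}(dv)\,dx$.

The PP is $B_k$*-mixing* if $\gamma^{(2)}_{\rm red},\dots,\gamma^{(k)}_{\rm red}$ have finite total variation, and *Brillinger-mixing* if this holds for all $k$. The reduced product densities are $\varrho^{(\ell)}(v)=p_\ell([o,v])/\lambda$, with $\varrho=\varrho^{(2)}$. For isotropic $\Psi$ the *pair correlation function* (PCF) is given by $g(\|v\|)=\varrho(v)/\lambda$. We write $b(x,r)$ for a closed ball, $|\cdot|$ for volume, and $\omega_d=|b(o,1)|$. Constants denoted by $C$ do not depend on $n$.

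Section 2 defines the estimators and lists the conditions. Section 3 contains the CLT for the second-order product density and the proof that its bandwidth conditions are necessary. Sections 4 and 5 treat the PCF and higher orders. The appendix proves three lemmas used in all cases.

## 2 Empirical product densities

Let $\mathcal F_m$ be the set of bounded measurable functions on $\mathbb R^m$ with bounded support, and let $\|f\|$ be the $L^2$-norm of $f\in\mathcal F_m$.

**Wbk($m$).** The windows $W_n$ are increasing, convex and compact, and their inradii tend to infinity. With $w_n=|W_n|$, the bandwidths satisfy $b_n\downarrow0$ and $N_n:=b_n^mw_n\to\infty$. The kernel $K\in\mathcal F_m$ has integral one.

We put
$$\beta:=\liminf_{n\to\infty}\frac{\log N_n}{\log w_n}\in[0,1].$$
For a function $F$ on $\mathbb R^{d(\ell-1)}$ let
$$S_n(F):=\sum^{*}_{x_1,\dots,x_\ell\in\Psi}\mathbb 1_{W_n}(x_1)\,F(x_2-x_1,\dots,x_\ell-x_1),$$
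where the star indicates pairwise distinct points.

**Definition.** For the $\ell$th-order product density take $m=d(\ell-1)$ and, for $f\in\mathcal F_m$ and $u\in\mathbb R^m$, set
$$f_{n,u}(v)=f\Big(\frac{v-u}{b_n}\Big),\qquad \hat\varrho_n^{(\ell)}(u)=\frac{S_n(K_{n,u})}{N_n},\qquad\sigma^2(u)=\lambda\varrho^{(\ell)}(u).$$
For the PCF take $\ell=2$, $m=1$ and, for $r>0$, set
$$f_{n,r}(v)=\frac{f((\|v\|-r)/b_n)}{d\omega_d\|v\|^{d-1}},\qquad\hat g_n(r)=\frac{S_n(K_{n,r})}{N_n},\qquad\sigma^2(r)=\frac{2\lambda^2g(r)}{d\omega_dr^{d-1}}.$$

These are the estimators of $\lambda\varrho^{(\ell)}(u)$ and $\lambda^2g(r)$ considered in [11]. In both cases let
$$Z_n(f,u)=N_n^{-1/2}\big(S_n(f_{n,u})-\mathbb ES_n(f_{n,u})\big),\qquad\Delta_n(u)=Z_n(K,u).$$

Lags $u_1,\dots,u_q$ are *admissible* if they are continuity points of $\varrho^{(\ell)}$, each tuple $[o,u_a]$ consists of $\ell$ distinct points, and no two of these point sets are translates of each other. For $\ell=2$ the geometric requirement is $u_a\ne o$ and $u_a\ne\pm u_{a'}$ for $a\ne a'$. For the PCF, admissible lags are distinct positive continuity points of $g$. Let $\Lambda$ be the set of lags or, for the PCF, the union of the corresponding spheres.

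The following conditions refer to fixed admissible lags.

**V.** For all $f,f'\in\mathcal F_m$ and $1\le a,a'\le q$,
$$\operatorname{Cov}\big(Z_n(f,u_a),Z_n(f',u_{a'})\big)\to\delta_{aa'}\,\sigma^2(u_a)\int ff'.$$

**R.** The densities $p_2,\dots,p_{2\ell}$ are bounded and, uniformly for $v,v'$ in a neighbourhood of $\Lambda$,
$$R_n(v,v'):=\int_{W_n}\!\int_{W_n}\big\{p_{2\ell}([x,v],[y,v'])-p_\ell([x,v])\,p_\ell([y,v'])\big\}\,dx\,dy=o(w_n/b_n^m).$$

**B($\theta$)**, $\theta\ge0$. For every $k\ge2$ there is a constant $C_k$ such that $|\gamma^{(k)}_{\rm red}|(E^{k-1})\le C_k|E|^{\theta k}$ for all $o$-symmetric convex bodies $E\supset b(o,1)$.

For the last condition put $\nabla_hP(v)=P(v)-P(v+h)$. Call $(x_1,\dots,x_j;z_1,\dots,z_i)$ *$R$-separated* if each $x_a$ is at distance greater than $R$ from all the other listed points.

**S($s$)**, $s\ge0$. Each $p_k$ exists and is bounded. There are $\kappa\in\mathbb N$ and $\varepsilon,R>0$ such that, for all $j\ge1$ and $i\ge0$,
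$$\big|\nabla^\kappa_{h_1}\cdots\nabla^\kappa_{h_j}\,p_{j\ell+i}([x_1,v_1],\dots,[x_j,v_j],z_1,\dots,z_i)\big|\le C_{i,j}\prod_{a=1}^j\|h_a\|^s$$
whenever $(x;z)$ is $R$-separated, $\operatorname{dist}(v_a,\Lambda)\le\varepsilon$ and $\|h_a\|\le\varepsilon$. Here $\nabla_{h_a}$ acts on $v_a$.

Condition **B(0)** is Brillinger mixing, and **S(0)** says only that the product densities are bounded. Condition **S($s$)** asks for no decay of correlations, and it restricts neither the growth of $C_{i,j}$ nor the behaviour of $p_k$ in the variables $x$ and $z$. Condition **R** will serve as a sufficient condition for **V**.

## 3 Central limit theorems for the empirical second-order product density

In this section $\ell=2$, $m=d$ and $\hat\varrho_n=\hat\varrho_n^{(2)}$. Condition **Wbk($d$)** is assumed, and the lags are admissible.

### 3.1 Asymptotic behaviour of the mean and the covariance

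For $f\in\mathcal F_d$, continuity of $\varrho$ gives
$$\mathbb ES_n(f_{n,u_a})=N_n\lambda\int f(t)\varrho(u_a+b_nt)\,dt=N_n\Big(\lambda\varrho(u_a)\int f+o(1)\Big).\tag1$$
The error $o(1)$ is $O(b_n)$ if $\varrho$ is Lipschitz-continuous at $u_a$.

Part (a) below consists of the assumptions of [11, Theorem 3.2]. We include the proof because we need arbitrary functions $f,f'$.

**Proposition 3.1.** *Condition* **V** *holds in each of the following cases.*

*(a) $\Psi$ is $B_4$-mixing, the densities $c_2,c_3,c_4$ exist, $c_3(o,v,v')$ is bounded for $v,v'$ near $\Lambda\cup(-\Lambda)$, and $\int|c_4(o,v,y,y+v')|\,dy$ is bounded for $v,v'$ near $\Lambda$.*

*(b) Condition* **R** *holds.*

*Proof.* For large $n$ the functions $F=f_{n,u_a}$ and $F'=f'_{n,u_{a'}}$ vanish outside a union $A_n$ of $q$ disjoint balls of radius $O(b_n)$, and $A_n\cap(-A_n)=\emptyset$. Put $A_n^\pm=A_n\cup(-A_n)$. Sorting pairs of pairs by the number of common points gives
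$$\operatorname{Cov}(S_n(F),S_n(F'))=\mathbb ES_n(FF')+O\Big(w_n\int_{A_n^\pm}\!\int_{A_n^\pm}p_3(o,v,v')\,dv\,dv'\Big)+\iint F(v)F'(v')R_n(v,v')\,dv\,dv'.$$
By (1), the first term divided by $N_n$ has the limit required in **V**. In case (b) the other two terms are $O(N_nb_n^d)$ and $o(N_n)$.

In case (a) let $\delta_n$ be the supremum of $\int_A|c_2(o,v)|\,dv$ over sets with $|A|\le2|A_n|$. Since $c_2(o,\cdot)$ is integrable, $\delta_n\to0$. Expanding $p_3$ in cumulant densities shows that the second term is $O(N_n(b_n^d+\delta_n))$.

The integrand of $R_n$ is the sum over those partitions of the four points in which some block meets both pairs. In the third term:

- the summands $c_4$ and $\lambda^2c_2$ contribute $O(N_nb_n^d)$;
- the summands $c_2c_2$ contribute $O(N_n\delta_n)$, as one sees by integrating first over one lag;
- the summands $\lambda c_3$ contribute $O\big(N_n\int_{A_n}\int|c_3(o,v,y)|\,dy\,dv\big)=o(N_n)$. ∎

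### 3.2 Central limit theorems

**Theorem 3.2.** *Assume* **V** *and one of the following.*

*(A) For some $\theta\ge0$, Condition* **B($\theta$)** *holds and $\beta>4\theta$.*

*(B) For some $s>0$, Condition* **S($s$)** *holds and $N_nb_n^{2s}\to0$.*

*Then*
$$(\Delta_n(u_a))_{a=1}^q\xrightarrow{d}\mathcal N\big(0,\ \|K\|^2\operatorname{diag}(\sigma^2(u_1),\dots,\sigma^2(u_q))\big).\tag2$$
*If all $\sigma^2(u_a)$ are positive, then $\sum_a\Delta_n(u_a)^2/(\|K\|^2\sigma^2(u_a))\xrightarrow{d}\chi^2_q$.*

*Proof.* Fix $t_1,\dots,t_q\in\mathbb R$, and put $Y_n(f)=\sum_at_aZ_n(f,u_a)$ and $\tau^2=\sum_at_a^2\sigma^2(u_a)$. By the Cramér–Wold device and the continuous mapping theorem it suffices to show $Y_n(K)\to\mathcal N(0,\tau^2\|K\|^2)$ in law.

*Case (A).* The variable $Y_n(K)$ is centred, and its variance tends to $\tau^2\|K\|^2$ by **V**. By Lemma A.2 its $k$th cumulant is $O(w_n^{1+2\theta k}N_n^{-k/2})$. Since $\beta>4\theta$, this tends to zero for every sufficiently large $k$. Janson's theorem [14, Theorem 1] states that if means and variances converge, and every cumulant of order at least some fixed integer tends to zero, then the variables converge to the corresponding normal law. This proves the claim.

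*Case (B).* Let $\nu$ be the uniform distribution on the unit ball of $\mathbb R^m$. For $L>0$ define
$$f(t)=\sum_{i=0}^\kappa(-1)^i\binom\kappa i\int K(t-iLh)\,\nu(dh),\qquad K_L=K-f.$$
Both functions belong to $\mathcal F_m$. The term with $i=0$ is $K$, so Young's inequality gives $\|K_L\|\le CL^{-m/2}$. For bounded measurable $P$, a change of variables gives
$$\int f_{n,u}(v)P(v)\,dv=b_n^m\iint K(t)\,(\nabla^\kappa_{b_nLh}P)(u+b_nt)\,\nu(dh)\,dt.\tag3$$

Fix $L$ and let $F_n=\sum_at_af_{n,u_a}$. Apply (3) in each of the variables $v_1,\dots,v_j$ and use **S($s$)**. For all large $n$ and all $R$-separated $(x;z)$ we obtain
$$\Big|\int\prod_{a=1}^jF_n(v_a)\;p_{j\ell+i}([x_1,v_1],\dots,[x_j,v_j],z_1,\dots,z_i)\,dv_1\cdots dv_j\Big|\le C\,b_n^{j(m+s)},\tag4$$
where $C$ may depend on $i$, $j$ and $L$.

This is the main hypothesis of Lemma A.3. It remains to find the limit of the variable $Q_n$ defined there, which is a sum over pairs of nearby tuples. By Lemma A.1, tuples with different point sets contribute $O(b_n)$ to $Q_n$ in $L^1$. For large $n$, admissibility forces two contributing tuples with the same point set to be equal. Hence
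$$Q_n=N_n^{-1}\sum_at_a^2\,S_n\big((f^2)_{n,u_a}\big)+o_{\mathbb P}(1).\tag5$$
By (1), the mean of the first term tends to $\tau^2\|f\|^2$. By **V**, its variance is $O(1/N_n)$. Lemma A.3 therefore gives $Y_n(f)\to\mathcal N(0,\tau^2\|K-K_L\|^2)$ in law.

Finally, **V** gives
$$\lim_{n\to\infty}\mathbb E\big(Y_n(K)-Y_n(f)\big)^2=\tau^2\|K_L\|^2,$$
which tends to zero as $L\to\infty$. The approximation theorem for weak convergence [1, Theorem 3.2] completes the proof. ∎

With $\theta=0$ and Proposition 3.1(a), case (A) is [11, Theorem 3.3] without Condition $(\gamma)$, for all bandwidths with $\beta>0$. This includes every choice $b_n=w_n^{-\delta}$ with $0<\delta<1/d$. It also contains [11, Remark 3.4], whose assumption $N_n^p/w_n^2\to\infty$ implies $\beta\ge2/p$. Case (B) assumes more local regularity than [11], but no mixing beyond **V**.

**Corollary 3.3.** *Assume* **V** *and* **S(1)**. *Let $\varrho$ be positive and Lipschitz-continuous at $u_1,\dots,u_q$, and let $b_n^{d+2}w_n\to0$. Then*
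$$\frac{4N_n}{\|K\|^2}\sum_{a=1}^q\Big(\sqrt{\max(\hat\varrho_n(u_a),0)}-\sqrt{\lambda\varrho(u_a)}\Big)^2\xrightarrow{d}\chi_q^2.$$

*Proof.* Case (B) applies with $s=1$. By (1), the bias multiplied by $\sqrt{N_n}$ tends to zero. Now apply the delta method. ∎

**Example 3.4.** (i) Let $\Psi$ be any stationary Strauss process with activity $\mathsf z>0$, range $r_0$ and interaction parameter $\mathsf a\in[0,1]$. The case $\mathsf a=0$, with $0^0=1$, is the hard-sphere model. The Georgii–Nguyen–Zessin equation gives
$$p_k(y_1,\dots,y_k)=\mathsf z^k\prod_{i<i'}\mathsf a^{\mathbb 1\{\|y_i-y_{i'}\|\le r_0\}}\ \mathbb E\prod_i\mathsf a^{\Psi(b(y_i,r_0))}\le\mathsf z^k.$$
Suppose no lag has length $r_0$. For small $\varepsilon$ and large $R$, the factor in front of the expectation does not change under the differences in **S(1)**. Moreover,
$$\big|\nabla_h\,\mathsf a^{\Psi(b(y,r_0))}\big|\le\Psi\big(b(y,r_0)\,\triangle\, b(y+h,r_0)\big).$$
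The $j$ symmetric differences that occur are disjoint and have volumes $O(\|h_a\|)$. Since $p_j\le\mathsf z^j$, Condition **S(1)** holds with $\kappa=1$ at every activity. Thus, if $b_n^{d+2}w_n\to0$, the CLT follows from the four-point Condition **R** alone. We do not claim that **R** holds at every activity.

(ii) If every $p_k$ has bounded derivatives of all orders, then **S($s$)** holds for every $s$. Condition **V** then implies (2) whenever $b_n\le w_n^{-\delta}$ for some $\delta>0$.

For instance, take the log-Gaussian Cox process whose Gaussian field has covariance $G(x)=(1+\|x\|^2)^{-\alpha/2}$, with $0<\alpha<d$. Here $p_k=\lambda^k\exp\sum_{i<i'}G(y_i-y_{i'})$, so the process is not even $B_2$-mixing. The integrand of $R_n$ is $O((1+\|x-y\|)^{-\alpha})$, whence $R_n=O(w_n^{2-\alpha/d})$. So (2) holds whenever $N_n=o(w_n^{\alpha/d})$.

### 3.3 Necessity of the bandwidth conditions

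**Theorem 3.5.** *Let $u\ne o$, $\theta\ge0$, $s\ge0$ and $k_0\ge4$. Suppose that along some subsequence*
$$\limsup\frac{\log N_n}{\log w_n}\le4\theta\qquad\text{and}\qquad\liminf N_nb_n^{2s}>0.\tag6$$
*Then there is a simple stationary PP with the following properties.*

*(i) It satisfies* **B($\theta$)**, *and* **S($s$)** *at the lag $u$.*

*(ii) Its product densities up to order $k_0$ are those of a Poisson cluster process with $c_2(o,\cdot)\in C_c^\infty$, $c_k=0$ for $k\ge3$, and $\varrho(u)>0$. In particular, Proposition 3.1(a) applies and* **V** *holds.*

*(iii) Along a further subsequence, no limit point of the laws of $\Delta_n(u)$ is normal.*

*Proof.* Since $N_n\le w_n$ eventually and **B($1/4$)** implies **B($\theta$)** for $\theta>1/4$, we may assume $\theta\le1/4$. We may also assume that $k_0\ge8$ is a multiple of $4$. We pass to the subsequence in (6), keep the index $n$, and thin the sequence further where needed. Write $B=b(o,1)$.

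*Step 1. Building blocks.* Translating $W_n$ does not change the law of $\Delta_n(u)$. By John's theorem [20] we may therefore assume $T_nB\subset W_n\subset d\,T_nB$ with invertible linear maps $T_n$. Then $\|T_n^{-1}\|\to0$, because the inradii diverge. By Blaschke's selection theorem we may assume that $T_n^{-1}W_n$ converges to a convex body $W\supset B$. In particular, $|\det T_n|/w_n\to1/|W|$.

There is a function $\zeta\in C_c^\infty(\mathbb R^d\setminus\{o\})$ with $\int K\,\partial_1^2\zeta\ne0$. Otherwise the distribution $\partial_1^2K$ would be supported at $o$, and $t_1^2\hat K(t)$ would be a polynomial. As $\hat K$ is smooth, $\hat K$ itself would be a polynomial. This is impossible, because $\hat K(o)=1$ and $\hat K$ vanishes at infinity.

Choose $M>1$ such that $K$ vanishes outside $b(o,M)$ and $\operatorname{supp}\zeta$ lies in the interior of $A=\{t:1/M\le\|t\|\le M\}$. Choose three further smooth functions with values in $[0,1]$:

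- $\varphi\not\equiv0$, supported in the interior of $B$;
- $\chi_0$, supported in $B\times A$ and equal to $1$ on $\operatorname{supp}\varphi\times\operatorname{supp}\zeta$;
- $\eta$, supported in $b(u,\|u\|/2)$ and equal to $1$ near $u$.

The number $\lambda=2\int\eta$ will be taken small at the end of the proof. After thinning we have $w_nb_{n+1}^d\to0$ and, for all $n$,
$$b_n\le1\le N_n,\quad w_n\ge2^n,\quad b_{n+1}<b_n/M^2,\quad\|T_n^{-1}\|\le\min\big(1,\tfrac1{2\|u\|}\big),\quad\eta=1\text{ on }b(u,Mb_n).$$

For $\xi\in\mathbb R^d$ define functions on $\mathbb R^d\times\mathbb R^d$ by
$$\chi_{n,\xi}(x,y)=N_n^{-1}\chi_0\Big(T_n^{-1}x-\xi,\frac{y-x-u}{b_n}\Big),$$
$$\psi_{n,\xi}(x,y)=-N_n^{-1/2}b_n^2\,\partial_{x_1}\partial_{y_1}\Big[\varphi(T_n^{-1}x-\xi)\,\zeta\Big(\frac{y-x-u}{b_n}\Big)\Big].$$
Both vanish outside the *cell* $C_{n,\xi}=\{(x,y):x\in T_n(\xi+B),\ y-x\in u+b_nA\}$. Both marginals of $\psi_{n,\xi}$ are zero, and uniformly
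$$N_n^{1/2}\psi_{n,\xi}(x,y)=\varphi(T_n^{-1}x-\xi)\,(\partial_1^2\zeta)\Big(\frac{y-x-u}{b_n}\Big)+O(b_n).\tag7$$
Multiplying $\zeta$ by a small constant, we arrange that $k_0^2\psi_{n,\xi}^2\le\chi_{n,\xi}\le1$ for all $n$ and $\xi$. The number $a_n=\int\chi_{n,\xi}$ does not depend on $\xi$ and converges to some $a_\infty\in(0,\infty)$.

*Step 2. The process.* Let $\Xi_1,\Xi_2,\dots$ be independent Matérn processes of type I. Each is obtained from a unit-rate Poisson process by deleting all points that have a neighbour within distance $2d+3$. They are stationary, have intensity $\lambda_\Xi>0$, and have a finite range of dependence. The cells $C_{n,\xi}$ with $n\ge1$ and $\xi\in\Xi_n$ are pairwise disjoint.

Write $\sin^{k_0}t=\sum_{|j|\le k_0}e_j\exp(\mathrm ijt)$. The coefficients are real, with $e_j=e_{-j}$ and $\sum|e_j|=1$. For a finite configuration $\mathbf z$ in a cell put, omitting the indices $n,\xi$,
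$$D(\mathbf z)=1+\sum_je_j\prod_{z\in\mathbf z}\big(1-\chi(z)+\mathrm ij\psi(z)\big).$$
Each factor has modulus at most one, since $(1-\chi)^2+j^2\psi^2\le1-\chi+\chi^2\le1$. Hence $D$ is real and nonnegative. If $\Pi$ is a unit-rate Poisson process on the cell and $h$ is a bounded complex function on it, the Poisson generating functional and $\int\psi=0$ give
$$\mathbb E\Big[D(\Pi)\prod_{z\in\Pi}(1+h(z))\Big]=e^{\int h}\Big(1+e^{-a_n-\int\chi h}\sin^{k_0}\!\int\psi h\Big).\tag8$$
Taking $h=0$ shows that $D$ is a probability density.

Given $\Xi=(\Xi_n)_{n\ge1}$, define a PP $\Phi$ on $\mathbb R^d\times\mathbb R^d$ as follows. Its restrictions to the cells and to the complement of their union are independent. On the complement it is Poisson with intensity function $\eta(y-x)$. On each cell, where this function equals one, it has density $D$ with respect to the Poisson law. Let $\Psi$ consist of the endpoints $x$ and $y$ of all pairs $(x,y)\in\Phi$. The construction is translation-covariant, so $\Psi$ is stationary.

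Let $\Psi_0$ be the Poisson cluster process obtained without modifying any cell. Its cumulant densities are $c_1^0=\lambda$, $c_2^0(x,y)=\eta(y-x)+\eta(x-y)$, and $c_k^0=0$ for $k\ge3$.

*Step 3. Cumulant densities.* Factorial cumulant densities are the Taylor coefficients of the logarithm of the generating functional, and they add over independent summands. By (8), modifying a cell adds $H_n(\int\chi h,\int\psi h)$ to this logarithm, where
$$H_n(t,t')=\log\big(1+e^{-a_n-t}\sin^{k_0}t'\big).$$
Each Taylor coefficient of $H_n$ is bounded in $n$, and every monomial that occurs is divisible by $(t')^{k_0}$. In particular, the factorial moment measures of $\Phi$ of order less than $k_0$ are those of the unmodified Poisson process.

To pass from $\Phi$ to $\Psi$, substitute $h(x,y)=h_0(x)+h_0(y)+h_0(x)h_0(y)$. The marginals of $\psi$ vanish, so
$$\int\psi h=\int\psi\,(h_0\otimes h_0),\qquad\int\chi h=\int\bar\chi\,h_0+\int\chi\,(h_0\otimes h_0),$$
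where $\bar\chi(x)=\int(\chi(x,y)+\chi(y,x))\,dy=O(1/w_n)$. Therefore the conditional cumulant densities of $\Psi$ are
$$c_k(y\mid\Xi)=c_k^0(y)+\sum_n\tilde c_n(y),\qquad\tilde c_n(y)=\sum_{\xi\in\Xi_n}\tilde c_{n,\xi}(y).\tag9$$
Here $\tilde c_{n,\xi}(y_1,\dots,y_k)$ is a finite linear combination, with coefficients bounded in $n$, of products of the following form:

> the variables are split into ordered pairs and singletons; each pair carries a factor $\psi_{n,\xi}$ or $\chi_{n,\xi}$; each singleton carries a factor $\bar\chi_{n,\xi}$; and at least $k_0$ pairs carry $\psi_{n,\xi}$.

For a fixed splitting and fixed $y$, at most one cell gives a nonzero product. Hence all conditional cumulant and product densities are bounded, uniformly in $\Xi$. It follows that $\Psi$ has moments of all orders and is simple. Since $\tilde c_{n,\xi}=0$ for $k<2k_0$, property (ii) follows, with $\lambda\varrho(u)=1+\lambda^2$.

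*Step 4. Condition* **S($s$)**. Fix an integer $\kappa\ge\max(s,1)$. The derivatives of order $i\le\kappa$ of $\psi_{n,\xi}$, $\chi_{n,\xi}$ and $\bar\chi_{n,\xi}$ are $O(N_n^{-1/2}b_n^{-i})$. By (6), a $\kappa$th difference of one of these functions in one argument is thus at most
$$CN_n^{-1/2}\min(1,\|h\|/b_n)^\kappa\le CN_n^{-1/2}b_n^{-s}\|h\|^s\le C\|h\|^s.$$
The bound $C\|h\|^s$ also holds for $c_1^0$ and $c_2^0$.

Expand the conditional product density by means of (9). In **S($s$)** the variable $v_a$ moves only the point $x_a+v_a$. All pair factors vanish when their arguments are more than $2\|u\|$ apart. For large $R$, therefore, no nonzero factor contains two moving points, and the mixed difference of each product splits into differences of single factors.

In each sum over $(n,\xi)$, single out one factor $\psi_{n,\xi}$. Since the cells are disjoint, this factor or its difference is nonzero for at most $\kappa+1$ cells. The bound in **S($s$)** thus holds conditionally, uniformly in $\Xi$. Taking expectations proves it for $\Psi$.

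*Step 5. Condition* **B($\theta$)**. The formula for cumulants under conditioning [7] reads
$$c_k(y)=\sum_\pi\operatorname{Cum}\big(c_{\#J}(y_J\mid\Xi):J\in\pi\big).$$
At a given $y$, only finitely many $n$ contribute to (9). As the $\Xi_n$ are independent,
$$c_k=c_k^0+\sum_nc_{k,n},\qquad c_{k,n}(y)=\sum_\pi\operatorname{Cum}\big(\tilde c_n(y_J):J\in\pi\big),$$
and $c_{k,n}=0$ for $k<2k_0$.

The function $\tilde c_{n,\xi}(y_J)$ vanishes unless $T_n^{-1}y_i\in\xi+2B$ for all $i\in J$. By the finite range of dependence of $\Xi_n$, it follows that $c_{k,n}(y)=0$ unless all $y_i-y_1$ lie in $C_kT_nB$, a set of volume $O(w_n)$. On this set we bound each joint cumulant by a constant times the product of deterministic bounds for its entries. This shows that $|c_{k,n}|$ is at most a constant times a sum over splittings of the variables into $j$ pairs and $i$ singletons, with $2j+i=k$. Each pair $(y,y')$ contributes the factor $N_n^{-1/2}\mathbb 1\{y'-y\in u+b_nA\}$, and each singleton contributes $1/w_n$.

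Put $y_1=o$, integrate the other variables over $E$, and write $\vartheta=\min(1,|E|/w_n)$. The lag within each pair ranges over a volume $O(N_n/w_n)$. Each of the $j+i-1$ groups not containing $y_1$ is located in a volume $O(w_n\vartheta)$. One splitting therefore contributes at most
$$CN_n^{-j/2}\Big(\frac{N_n}{w_n}\Big)^jw_n^{-i}(w_n\vartheta)^{j+i-1}=C\,\frac{N_n^{j/2}\vartheta^{j+i-1}}{w_n}\le\frac C{w_n}\Big(\frac{N_n^{1/4}}{w_n^\theta}\Big)^k|E|^{\theta k}.$$
In the last step we used $j\le k/2$ and $j+i-1\ge k/2-1\ge\theta k$. By (6), for fixed $k$ and large $n$ the right side is at most $Cw_n^{-1/2}|E|^{\theta k}$. This is summable in $n$, which completes the proof of (i).

*Step 6. Failure of the CLT.* Write $S_n(K_{n,u})=S_n'+S_n''$. Here
$$S_n'=\sum_{(x,y)\in\Phi}\mathbb 1_{W_n}(x)K_{n,u}(y-x),$$
and $S_n''$ collects the terms whose two points belong to different pairs of $\Phi$. Reversed pairs of $\Phi$ do not contribute, since their lags lie in $b(-u,\|u\|/2)$.

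The second moments of $S_n'$ and $S_n''$ involve factorial moments of $\Phi$ only up to order four. They may thus be computed for the unmodified Poisson process. Then $\operatorname{Var}S_n'=N_n\|K\|^2$. Adding a given pair to $\Phi$ changes $S_n''$ by $O(b_n^d)$ in mean, so the Mecke formula [18] gives $\operatorname{Cov}(S_n',S_n'')=O(N_nb_n^d)$. Together with **V** and $\lambda\varrho(u)=1+\lambda^2$, this yields
$$N_n^{-1}\operatorname{Var}S_n''\to\lambda^2\|K\|^2.\tag{10}$$

Next we find the limit law of $S_n'$. Omitting the pairs with $\|y-x-u\|\le Mb_{n+1}$ changes $S_n'$ by $O(w_nb_{n+1}^d)=o(1)$ in $L^1$. For $t\in\mathbb R$ let
$$h_n(x,y)=\exp\Big(\mathrm itN_n^{-1/2}\,\mathbb 1_{W_n}(x)\,K_{n,u}(y-x)\,\mathbb 1\{\|y-x-u\|>Mb_{n+1}\}\Big)-1.$$
This function vanishes on all cells of index different from $n$. A cell $C_{n,\xi}$ meets $W_n\times\mathbb R^d$ only if $\|\xi\|\le d+1$, and $\Xi_n$ has at most one such point. Hence (8) and Campbell's formula give
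$$\mathbb E\prod_{z\in\Phi}(1+h_n(z))=e^{\int h_n}\Big(1+\lambda_\Xi\int e^{-a_n-\int\chi_{n,\xi}h_n}\,\sin^{k_0}\Big(\int\psi_{n,\xi}h_n\Big)d\xi\Big).$$
Uniformly in $\xi$ we have $\int\chi_{n,\xi}h_n=O(N_n^{-1/2})$ and $\int|\psi_{n,\xi}|=O(N_n^{1/2})$. Expanding $h_n$ to first order and using (7), we get, uniformly in $\xi$,
$$\int\psi_{n,\xi}h_n\to\mathrm it\,I(\xi),\qquad I(\xi):=\frac1{|W|}\int_W\varphi(x-\xi)\,dx\,\int K\,\partial_1^2\zeta.$$
The function $I$ is continuous, has compact support, and satisfies $I(o)\ne0$.

Expanding $\int h_n$ to second order now shows that the characteristic function of $N_n^{-1/2}(S_n'-\mathbb ES_n')$ converges to
$$e^{-t^2\|K\|^2/2}\Big(1+\lambda_\Xi e^{-a_\infty}\int\sinh^{k_0}\big(tI(\xi)\big)\,d\xi\Big).$$
By Lévy's continuity theorem this is the characteristic function of a law $\mu$. The bracket equals $1+Ct^{k_0}+O(t^{k_0+2})$ with $C>0$ and $k_0\ge8$, so $\mu$ is not normal.

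The normal laws, including point masses, form a weakly closed set. Hence $\mu$ has a positive distance $\delta$ from this set in the bounded Lipschitz metric. The law $\mu$ does not depend on $\eta$, since shrinking the support of $\eta$ only forces us to discard finitely many indices. Choose $\eta$ so that $\lambda\|K\|<\delta$. By (10), every limit point of the laws of $\Delta_n(u)$ lies within distance $\lambda\|K\|$ of $\mu$, and so is not normal. This proves (iii). ∎

**Corollary 3.6.** *Fix the windows, the bandwidths, the kernel, a lag $u\ne o$, and $\theta,s\ge0$. Among PPs for which $u$ is admissible and* **V** *holds, the convergence (2) is valid*

*(a) for all PPs satisfying* **B($\theta$)** *if and only if $\beta>4\theta$;*

*(b) for all PPs satisfying* **S($s$)** *if and only if $N_nb_n^{2s}\to0$;*

*(c) for all PPs satisfying both conditions if and only if no subsequence satisfies (6).*

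*Proof.* Necessity follows from Theorem 3.5, taking $s=0$ for (a) and $\theta=1/4$ for (b). Sufficiency in (a) and (b) is Theorem 3.2. For (c), every subsequence has a further one along which $\log N_n/\log w_n$ and $N_nb_n^{2s}$ both converge in $[0,\infty]$. If (6) fails along it, then case (A) or case (B) of Theorem 3.2 applies along it. ∎

When $\theta=\beta=0$, the process of Theorem 3.5 satisfies all assumptions of [11, Theorem 3.3] other than $(\gamma)$. That condition therefore cannot simply be omitted when $\beta=0$.

## 4 Central limit theorems for the empirical pair correlation function

Here $\Psi$ is isotropic, $N_n=b_nw_n$, and $\Delta_n(r)=\sqrt{N_n}\,(\hat g_n(r)-\mathbb E\hat g_n(r))$.

**Theorem 4.1.** *Assume* **Wbk(1)**, *let $r_1,\dots,r_q$ be admissible, and let* **V** *hold, for which* **R** *is sufficient. Suppose that either* **B($\theta$)** *holds and $\beta>4\theta$, or* **S($s$)** *holds and $b_n^{1+2s}w_n\to0$. Then (2) holds at the lags $r_a$, with $\sigma^2(r)=2\lambda^2g(r)/(d\omega_dr^{d-1})$.*

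*Proof.* Polar coordinates give $\mathbb ES_n(f_{n,r_a})=N_n(\lambda^2g(r_a)\int f+o(1))$. Also,
$$f_{n,r}\,f'_{n,r}=\frac{(ff')_{n,r}}{d\omega_d\|v\|^{d-1}}.$$

The new feature is that a pair $(x,y)$ and its reversal both contribute. Let $F,F'$ be linear combinations of functions $f_{n,r_a}$. Both are even, so the tuples with equal point sets contribute
$$2S_n(FF')-\sum^*_{x,y\in\Psi}\mathbb 1_{W_n}(x)\,\mathbb 1_{W_n^c}(y)\,(FF')(y-x)\tag{11}$$
to the product $S_n(F)S_n(F')$, and likewise to $N_nQ_n$ when $F=F'=F_n$. By convexity, $|W_n\setminus(W_n-v)|=o(w_n)$ uniformly for bounded $v$. The last sum in (11) is thus $o(N_n)$ in $L^1$.

Under **R**, tuples sharing exactly one point contribute $o(N_n)$ to the covariance by Lemma A.1. Disjoint tuples, after subtracting the product of the means, contribute $\iint FF'R_n=o(N_n)$. Together with (11), this gives **V**.

The proof of Theorem 3.2(A) applies unchanged. In case (B), replace (3) by
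$$\int f_{n,r}(v)P(v)\,dv=b_n\iiint K(t)\,(\nabla^\kappa_{b_nLhe}P)\big((r+b_nt)e\big)\,\nu(dh)\,dt\,de,$$
where $de$ is the uniform distribution on the unit sphere. This gives (4) with $m=1$. By (11), Lemma A.1 and **V**, we have $Q_n\to\tau^2\|f\|^2$ in probability. The rest of the proof is the same. ∎

## 5 Central limit theorems for empirical higher-order product densities

Now $m=d(\ell-1)$ and $\Delta_n(u)=\sqrt{N_n}\,(\hat\varrho_n^{(\ell)}(u)-\mathbb E\hat\varrho_n^{(\ell)}(u))$.

**Theorem 5.1.** *Let $\ell\ge2$. Assume* **Wbk($d(\ell-1)$)**, *let $u_1,\dots,u_q$ be admissible, and let* **V** *hold, for which* **R** *is sufficient. Suppose that either* **B($\theta$)** *holds and $\beta>2\ell\theta$, or* **S($s$)** *holds and $N_nb_n^{2s}\to0$. Then (2) holds with $\sigma^2(u)=\lambda\varrho^{(\ell)}(u)$.*

*Proof.* Formula (1) holds with $\varrho^{(\ell)}$ in place of $\varrho$.

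Suppose that, for infinitely many $n$, two tuples with lags within $O(b_n)$ of $u_a$ and $u_{a'}$ have the same point set and differ by a given permutation. In the limit, $[o,u_{a'}]$ is a translate of the permuted tuple $[o,u_a]$. Admissibility gives $a=a'$. A finite set is not a nontrivial translate of itself, so the permutation is the identity. Hence, for large $n$, contributing tuples with equal point sets are equal.

Under **R**, Lemma A.1 now gives $\operatorname{Cov}(S_n(F),S_n(F'))=\mathbb ES_n(FF')+o(N_n)$ for $F=f_{n,u_a}$ and $F'=f'_{n,u_{a'}}$. This is **V**.

Under **B($\theta$)**, Lemma A.2 bounds the $k$th cumulant of $Y_n(K)$ by $O(w_n^{1+\ell\theta k}N_n^{-k/2})$, and Janson's theorem applies. Under **S($s$)**, formulas (3)–(5) and the rest of the proof of Theorem 3.2(B) hold as written. ∎

The exclusion of translates in the definition of admissibility cannot be omitted. If $u_2$ is obtained from $u_1$ by permuting its components in $\mathbb R^d$, and $K$ is invariant under this permutation, the two estimators coincide. We have proved necessity of the bandwidth conditions only for the estimator of Section 3.

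## Appendix: Cumulant and moment bounds

Let $F_n$ and $F_n'$ be fixed linear combinations of functions $f_{n,u_a}$, for any of the estimators in Section 2. For large $n$ they are uniformly bounded and have $L^1$-norms $O(b_n^m)$. They vanish unless all components of $v$ have length at most a constant $D\ge1$. A *tuple* $[x,v]$ consists of $\ell$ distinct points of $\Psi$, and $x$ is its *root*.

**Lemma A.1.** *Let $p_2,\dots,p_{2\ell}$ be bounded and let $M>0$. Sum $|F_n(v)F_n'(v')|$ over all tuples $[x,v]$ and $[x',v']$ with $x\in W_n$, $\|x-x'\|\le M$, and different point sets. The expectation of this sum is $O(N_nb_n)$.*

*Proof.* Fix the pattern of coincidences between the two tuples. The expectation is then an integral against a bounded product density. The second tuple has a point $y$ that is not in the first. Given the other points, $F_n'(v')\ne0$ confines $y$ to finitely many balls of radius $O(b_n)$, or to finitely many bounded shells of thickness $O(b_n)$. Integration over $y$ thus gives $O(b_n)$. Any other new points lie within a bounded distance of $x$. Integration over the first tuple gives $O(w_nb_n^m)$. ∎

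**Lemma A.2.** *Under* **B($\theta$)**, *the $k$th cumulant of $S_n(F_n)$ is $O(w_n^{1+\ell\theta k})$.*

*Proof.* We use the Leonov–Shiryaev expansion [19], in the form stated in [11, Appendix]. It writes the cumulant as a sum of finitely many integrals, each formed as follows. Take $k$ factors $\mathbb 1_{W_n}(x_1)F_n(x_2-x_1,\dots,x_\ell-x_1)$ and identify some arguments of different factors. Partition the resulting variables, of which there are at most $k\ell$, into blocks $J$. Then integrate against $\bigotimes_J\gamma^{(\#J)}$. Only indecomposable integrals occur: the variables form a connected graph when two of them are joined whenever they share a factor or a block.

On the support of the integrand, all differences of variables lie in $E=(W_n-W_n)+b(o,2D)$. By John's theorem, $|E|=O(w_n)$. By connectedness, the blocks can be ordered so that the first contains a root, which lies in $W_n$, and each later block contains a variable within distance $2D$ of a variable in an earlier block. For a Borel set $A$ and $j\ge2$,
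$$|\gamma^{(j)}|\{y:y_1\in A,\ y_i-y_1\in E\text{ for all }i\}=\lambda|A|\,|\gamma_{\rm red}^{(j)}|(E^{j-1})\le C|A|\,w_n^{\theta j}.$$
The same bound holds for $j=1$, and by symmetry any variable of a block may play the role of $y_1$. Integrate the blocks in reverse order, with $A$ a ball of radius $2D$ for each later block and $A=W_n$ for the first. This gives the claim. ∎

For the last lemma fix $R>0$. For $t\in\mathbb Z^d$ let $X_t$ be the part of $S_n(F_n)$ that comes from roots in $t+[0,1)^d$. Write $t\sim t'$ if $\|t-t'\|\le R+2D+\sqrt d$, and set
$$Q_n=N_n^{-1}\sum_{t\sim t'}X_tX_{t'}.$$

**Lemma A.3.** *Suppose that each product density is bounded, that (4) holds for all $j\ge1$, $i\ge0$ and all $R$-separated $(x;z)$, and that $N_nb_n^{2s}\to0$. If $Q_n\to\sigma^2$ in probability for a constant $\sigma^2\ge0$, then*
$$N_n^{-1/2}\big(S_n(F_n)-\mathbb ES_n(F_n)\big)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

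*Proof.* Put $U_n=N_n^{-1/2}\sum_tX_t$. By convexity, only $O(w_n)$ cubes meet $W_n$. An index vector $(t_1,\dots,t_k)$ determines a partition of $\{1,\dots,k\}$ into the connected components of the relation $t_a\sim t_{a'}$. Suppose this partition has $j$ singletons and $j'$ larger components. We claim that
$$|\mathbb E\,X_{t_1}\cdots X_{t_k}|\le C\,b_n^{j(m+s)+j'm}.\tag{12}$$

Tuples from different components are more than $R$ apart, so they share no point. Fix the pattern of coincidences within the larger components, and let $z=(z_1,\dots,z_i)$ list their distinct points. The corresponding part of the expectation is
$$\int G(z)\prod_{a=1}^j\mathbb 1_{A_a}(x_a)F_n(v_a)\;p_{j\ell+i}([x_1,v_1],\dots,[x_j,v_j],z)\,dv\,dx\,dz.$$
Here each $A_a$ is a subset of a unit cube, and $G$ is the product of the weights of the tuples in the larger components.

The configuration $(x;z)$ is $R$-separated wherever the integrand is nonzero. By (4), or by boundedness if $j=0$, the integral over $v$ is $O(b_n^{j(m+s)})$. Next, $\int|G|=O(b_n^{j'm})$. Indeed, in each larger component we keep one factor $F_n$ and bound the others by their suprema, and all points of that component lie within a bounded distance of a fixed cube. This proves (12).

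A given partition arises from $O(w_n^{j+j'})$ index vectors. Their total absolute contribution to $\mathbb EU_n^k$ is thus
$$O\Big(\big(N_n^{1/2}b_n^s\big)^j\,N_n^{(j+2j'-k)/2}\Big).\tag{13}$$
Since $j+2j'\le k$, this tends to zero unless all components have exactly two elements. In that case it is bounded. Hence the odd moments of $U_n$ tend to zero. For $k=2j'$, each of the $(2j'-1)!!$ pairings contributes the same amount $B_{n,j'}=O(1)$, so
$$\mathbb EU_n^{2j'}=(2j'-1)!!\,B_{n,j'}+o(1).$$

On the other hand, $\mathbb EQ_n^{j'}$ is the same normalized sum restricted to index vectors with $t_1\sim t_2,\dots,t_{2j'-1}\sim t_{2j'}$. Their partitions are this pairing and its coarsenings. By (13),
$$\mathbb EQ_n^{j'}=B_{n,j'}+O(1/N_n).$$
In particular, all even moments of $Q_n$ are bounded, so every power of $Q_n$ is uniformly integrable. Therefore $\mathbb EQ_n^{j'}\to\sigma^{2j'}$, and all moments of $U_n$ converge to those of $\mathcal N(0,\sigma^2)$. The normal law is determined by its moments, and $\mathbb EU_n\to0$. The lemma follows. ∎
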